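# Full-Matrix AdaGrad Cannot Be Compressed: A Quadratic Memory Lower Bound and the Reach of Kronecker Domination

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-matrix AdaGrad stores $d^2$ numbers for $d$ parameters. Shampoo, KrADagrad and sketched preconditioners store far fewer, but come with weaker regret bounds. We show that this loss is unavoidable. For every fixed $\theta>0$ and every horizon $d\le T\le \mathrm{poly}(d)$, we construct noiseless online regression problems, with adaptively chosen examples, on which full-matrix AdaGrad has regret $O((dT)^{1/4})$ while every optimizer with $d^{2-\theta}$ bits of state has regret $\Omega(\sqrt T)$. Gradient descent attains the latter rate with no preconditioner at all. More generally, keeping AdaGrad's guarantee within a factor $\alpha$ takes $\Omega(d^2/\log^8(2\alpha))$ bits, even with randomization and unlimited computation. We then show what does fit in Kronecker-size memory. For $m\times n$ parameters, a method with $O(m^2+n^2)$ state, and no inverses or roots, competes with all Kronecker products that dominate the gradient outer product matrix at once.

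## 1 Introduction

Full-matrix AdaGrad (Duchi et al., 2011) rescales gradients in a basis that it learns from the data. This helps when the solution lies in directions where gradients are small, whatever the orientation of those directions. The price is a $d\times d$ statistic, which is too large to store for most models.

Many optimizers replace that statistic by something smaller. Shampoo (Gupta et al., 2018) uses a Kronecker product that dominates it. KrADagrad (Mei et al., 2023) gives a family of such products and maintains the inverses of their factors without inverting. Other methods keep a low-rank sketch or a window of recent gradients. In each case, the regret bound refers to the substitute or carries a term for what was discarded.

This leaves a basic question. Are these losses a defect of the particular approximations, or does AdaGrad's guarantee need quadratic memory? Counting the entries of the statistic does not settle it. An optimizer only has to predict well, and it might do so without representing any preconditioner.

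We make three contributions. 1) We show that on problems where full-matrix AdaGrad has regret $O((dT)^{1/4})$, no optimizer with $d^{2-\theta}$ bits improves on gradient descent by more than a constant factor. 2) We determine, up to logarithmic factors, the memory needed to retain AdaGrad's guarantee. It is $d^2$, even if the guarantee may be weakened by any polynomial in $d$. 3) We give an inversion-free and root-free method that competes with the best Kronecker dominator in hindsight. By the lower bound, its guarantee cannot be extended to general dominators in subquadratic memory.

Section 2 sets up the model and discusses earlier work. Section 3 gives the construction and the main theorems. Section 4 accounts for finite precision, and Section 5 discusses limitations.

## 2 Background and related work

### 2.1 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The vectors $e_i$ form the standard basis, and $\preceq$ is the positive semidefinite order. Vectorization stacks columns, so $(C\otimes B)\operatorname{vec}(U)=\operatorname{vec}(BUC)$ for symmetric $C$. The standard facts (P1)–(P5) that we use are listed in Appendix B.

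### 2.2 Online optimization with bounded memory

In round $t=1,\dots,T$, the optimizer picks $w_t\in\mathbb R^d$. An adversary sees $w_t$ and picks a convex 1-Lipschitz loss $f_t$. The optimizer then receives a subgradient $g_t\in\partial f_t(w_t)$. Its regret against $u\in\mathbb R^d$ is

$$\operatorname{Reg}(u)=\sum_{t=1}^T\big(f_t(w_t)-f_t(u)\big)\le\sum_{t=1}^T\langle g_t,w_t-u\rangle .$$

An *$M$-bit optimizer* has a state $\sigma_t\in\{0,1\}^M$ and follows

$$w_t=\phi_t(\sigma_t,\omega),\qquad \sigma_{t+1}=\psi_t(\sigma_t,g_t,\omega).$$

Here $\phi_t,\psi_t$ are arbitrary measurable maps and $\omega$ is a random seed. The seed, the round number and all computation within a round are free. Only what is carried between rounds is charged, including the parameters. Against a deterministic optimizer, the adversary's losses can be fixed in advance.

### 2.3 Adaptive gradient preconditioners

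Let $s_t=\sum_{i\le t}g_i$, $F_t=\sum_{i\le t}g_ig_i^\top$ and $H_t=(I+F_t)^{1/2}$. All our upper bounds use the standard dual averaging inequality.

**Lemma 2.1.** *If $P_0\succeq P_1\succeq\dots\succeq P_T\succ0$ and $w_t=-P_{t-1}s_{t-1}$, then*

$$\sum_{t=1}^T\langle g_t,w_t-u\rangle\le\frac12u^\top P_T^{-1}u+\frac12\sum_{t=1}^Tg_t^\top P_{t-1}g_t .$$

*In particular, full-matrix AdaGrad, $P_t=\eta H_t^{-1}$, satisfies*

$$\operatorname{Reg}(u)\le\frac{u^\top H_Tu}{2\eta}+\sqrt2\,\eta\operatorname{tr}H_T. \tag{1}$$

Gradient descent, $P_t=I/\sqrt T$, has regret at most $\sqrt T$ for $\|u\|\le1$.

The dependence on $u$ in (1) matters. Replacing $u^\top H_Tu$ by $\|u\|^2\operatorname{tr}H_T$ gives the familiar bound of order $\|u\|\operatorname{tr}H_T$. This is never smaller than the bound $\|u\|\sqrt{\operatorname{tr}F_T}$ of tuned gradient descent. The provable benefit of the full matrix therefore lies in the form (1), as emphasized by Cutkosky (2020).

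**Definition 2.2.** Given $T$ and $\lambda,\tau>0$, an optimizer is *$\alpha$-competitive* if, against every adversary and with probability at least $1/2$, every $u$ satisfies

$$u^\top H_Tu\le\lambda\ \text{ and }\ \operatorname{tr}H_T\le\tau\quad\Longrightarrow\quad\operatorname{Reg}(u)\le\alpha\sqrt{\lambda\tau}.$$

The optimizer may depend on $T,\lambda,\tau$, so step size tuning is not an obstacle. By (1), AdaGrad with $\eta=\sqrt{\lambda/\tau}$ is 2-competitive.

### 2.4 Matrix variables and Kronecker domination

Now let $d=mn$ and $g_t=\operatorname{vec}(G_t)$ with $G_t\in\mathbb R^{m\times n}$. Mei et al. (2023) show that, for every $C\succ0$,

$$n\,C\otimes\sum_tG_tC^{-1}G_t^\top\succeq F_T .$$

They recover Shampoo as a geometric mean of two products of this kind. They also track inverse factors through updates of the form $L\leftarrow L-cLGG^\top L$.

We call $Q=C\otimes B$, with $B,C\succ0$, a *Kronecker dominator* if $Q\succeq I+F_T$. Shampoo and KrADagrad each construct one dominating product and pay for that one in their regret bounds.

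### 2.5 Related work

**Kronecker factored:** Besides Shampoo and KrADagrad, regret bounds are known for Kronecker sums (Duvvuri et al., 2024) and for one-sided preconditioners (Xie et al., 2025). Our Algorithm 2 combines the KrADagrad update with a Kronecker sum. Its analysis uses the log-determinant potential of Hazan et al. (2007) and the idea of adding the iterates of two learners (Cutkosky, 2019).

**Limited memory and sketching:** GGT (Agarwal et al., 2019) keeps recent gradients. Luo et al. (2016), Feinberg et al. (2023) and Yang et al. (2026) use Frequent Directions, whose error depends on the discarded part of the spectrum. Cutkosky and Sarlós (2019) obtain a full-matrix bound in linear space under a condition on the gradient sequence. Our results show that some such error term or condition is necessary.

**Memory lower bounds:** Dagan et al. (2019) and Sharan et al. (2019) prove quadratic memory bounds for linear prediction. At inverse polynomial accuracy, these concern streams of nearly linear length. Marsden et al. (2022) show that producing many independent vectors nearly orthogonal to a random matrix requires either storing much of it or reading it again. This principle underlies later trade-offs for convex minimization (Blanchard et al., 2023; Chen and Peng, 2023), a subject continued by Menart et al. (2026).

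The closest work is Blanchard (2024), who nests such games over several levels, with probes that are periodically reset. We borrow this architecture. He studies finding a point in a convex set that contains a ball of radius $\gamma$. With $d^{1+\delta}$ bits, his query lower bounds have exponent $2(1-\delta)/(1+1.01\delta)-o(1)$ in $1/\gamma$ for deterministic algorithms and $2(1-4\delta)-o(1)$ for randomized ones. Through a perceptron reduction, these can already exclude AdaGrad's guarantee for small $\delta$, but they weaken as $\delta$ grows. Our construction has exponent exactly 2 for every $\delta<1$. It also gives all examples the same margin, which keeps (1) small.

## 3 The memory cost of full-matrix adaptivity

We proceed in four steps:

1. an adversary that keeps presenting linear equations that the current iterate violates;
2. three lemmas showing that this adversary lasts a long time against any optimizer with small state;
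3. the resulting regret and memory lower bounds;
4. a method that competes with every Kronecker dominator.

All proofs are in Appendix A.

### 3.1 Hard regression problems

Fix positive integers $k$ (batch size), $b$ (branching factor) and $\ell$ (number of levels), with $b\ge\ell$. Set

$$h=24bk,\qquad D=16\ell h,\qquad \rho=1000\sqrt{\ell b},\qquad \varepsilon_j=\frac{\rho^{\,j-\ell-1}}{50\sqrt k}\quad(1\le j\le\ell+1),$$

and let $\gamma=\varepsilon_1/15$. Thus

$$\gamma^{-2}=750^2\,k\,(10^6\ell b)^{\ell}. \tag{2}$$

We assume $D<d$ and write $w=(w^0,w',w'')\in\mathbb R\times\mathbb R^D\times\mathbb R^{d-D-1}$. The last block plays no role.

**The target.** Draw $A_1,\dots,A_\ell\in\mathbb R^{h\times D}$ with independent $\mathcal N(0,1/D)$ entries. Stack them into $A=[A',A'']$, where $A'$ consists of the first $8k$ columns. Independently draw $\xi\in\{\pm17\varepsilon_{\ell+1}\}^{8k}$ uniformly, and note that $\|\xi\|\le1$. Almost surely $A''$ has full row rank. Using its pseudoinverse, define

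$$x^*=\big(\xi,\,-(A'')^{+}A'\xi\big),\qquad u=\tfrac15(1,x^*,0).$$

Then $Ax^*=0$. Let $\mathcal E$ be the event that $\|A\|_2\le2$ and $\sigma_{\min}(A'')\ge1/2$. On $\mathcal E$ we have $\|u\|\le\sqrt{18}/5<1$.

**The dictionary.** Split the coordinates of $\mathbb R^h$ into $24b$ blocks of size $k$. In each block, take the net of unit vectors given by (P5), and let $\mathcal Y$ be the union of these nets. Then $|\mathcal Y|\le24b\cdot3^k$, and

$$\max_{y\in\mathcal Y}\langle y,z\rangle\le\beta\quad\Longrightarrow\quad\|z\|^2\le24b\,(2\beta)^2. \tag{3}$$

**Algorithm 1: the adversary**

*State:* for each level $j\le\ell$, a list of elements of $\mathcal Y$, initially empty; and a pointer $r$, initially 0. Let $\Pi_j$ be the orthogonal projector onto the span of the vectors $A_j^\top y$ with $y$ in list $j$.

In round $t$, if $w_t^0\le0$, set $v=0$. Otherwise set $x=w_t'/w_t^0$ and go through the following steps until $v$ is set.

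1. For $j=1,\dots,\ell$:
   - **(a)** If $\|\Pi_jx\|>\varepsilon_j$, set $v=\Pi_jx/\|\Pi_jx\|$.
   - **(b)** Otherwise, if some $y\in\mathcal Y$ has $\langle y,A_jx\rangle\ge18\varepsilon_j$, take the first such $y$ and set $v=A_j^\top y/\|A_j^\top y\|$. Append $y$ to list $j$, and empty that list if it now has $k$ elements. This is a *release at level $j$*.
2. Let $z=\sum_{i\le r}(x_i-\xi_i)e_i$.
   - **(c)** If $\|z\|>\varepsilon_{\ell+1}$, set $v=z/\|z\|$.
   - **(d)** Otherwise, advance $r$ to the first index $i>r$ with $\xi_ix_i\le0$, and set $v=-\operatorname{sign}(\xi_i)e_i$. This is a *release at level $\ell+1$*.

Output

$$a_t=\tfrac13\big(-\langle v,x^*\rangle-\varepsilon_1,\ v,\ 0\big),\qquad f_t(w)=|\langle a_t,w\rangle+\gamma|.$$

The adversary *stops* if (d) finds no index $i\le8k$, or when it makes its $(k+1)$-st release at level $\ell+1$. From then on it uses $v=0$.

By construction $\langle a_t,u\rangle=-\gamma$, so $f_t(w)=|\langle a_t,w-u\rangle|$. These are noiseless regression losses for a target drawn before the first round. Since $u$ has zero loss, $\operatorname{Reg}(u)$ is the usual regret against the best fixed point.

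### 3.2 Why the adversary lasts

At each level $j\le\ell$, group the releases into consecutive *batches* of $k$. The matrix $Z\in\mathbb R^{D\times k}$ of a complete batch has as columns the points $x$ that caused its releases, in order.

Level $\ell+1$ has a single batch of $k+1$ releases, caused by points $x^{(1)},\dots,x^{(k+1)}$. Its matrix has columns $(x^{(i)}-x^{(k+1)})/2$ for $i\le k$.

We call $Z=(z_1,\dots,z_k)$ *$\varepsilon$-triangular* if there are orthonormal vectors $q_1,\dots,q_k$ such that, for every $i$,

$$|\langle q_i,z_i\rangle|\ge8\varepsilon,\qquad\sum_{i'<i}\langle q_{i'},z_i\rangle^2\le\varepsilon^2 .$$

The first lemma says that a batch consists of independent vectors that the previous level's matrix nearly annihilates.

**Lemma 3.1.** *On $\mathcal E$, for $1\le j\le\ell$, the matrix $Z$ of any complete batch at level $j+1$ is $\varepsilon_{j+1}$-triangular and satisfies $D\|A_jZ\|_F^2\le\frac h2k\,\varepsilon_{j+1}^2$.*

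The second says that such vectors are very hard to guess. It needs no upper bound on their lengths.

**Lemma 3.2.** *Let $Z$ be a fixed $\varepsilon$-triangular matrix, and let $\Gamma\in\mathbb R^{p\times D}$ be standard Gaussian. Then*

$$\Pr\big(\|\Gamma Z\|_F^2\le pk\varepsilon^2\big)\le e^{-pk}.$$

A batch at level $j+1$ therefore needs on the order of $hk$ bits of information about $A_j$. A release at level $j$ exposes one combination of the $h$ rows of $A_j$, and naming that combination takes only $O(k)$ bits. An optimizer with small state must collect on the order of $h$ releases anew for every batch.

**Lemma 3.3.** *Suppose $k\ge\ln(DT)$ and $M\le bk^2$. For every $M$-bit optimizer, the following holds on $\mathcal E$, outside an event of probability at most $e^{-2bk^2}$. For all $j\le\ell$, every batch at level $j+1$ completed by round $T$ has at least $bk$ level-$j$ releases between its first and last round.*

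Going down one level thus multiplies the number of releases by $b$, while dividing the tolerance by only $O(\sqrt{\ell b})$. The dictionary is what produces this square root. Testing single rows of $A_j$ would divide the tolerance by about $\sqrt D$.

**Proposition 3.4.** *Suppose $b\ge\ell$, $D<d$, $T\le kb^\ell$, $k\ge\ln(DT)$ and $M\le bk^2$. Against every $M$-bit optimizer, with probability at least $0.99$, we have $\|u\|\le1$ and*

$$\|a_t\|\le1,\qquad\langle a_t,u\rangle=-\gamma,\qquad\langle a_t,w_t\rangle\ge0\qquad\text{for all }t\le T .$$

*In that case $\operatorname{Reg}(u)\ge\gamma T$.*

### 3.3 Regret

On these problems $\sum_t\langle a_t,u\rangle^2=\gamma^2T\le1$. The target lies in a direction where gradients are small, which is the case that AdaGrad is designed to exploit.

**Theorem 3.5.** *For every $\theta\in(0,1)$ and $\nu\ge1$ there is $c>0$ such that the following holds for all sufficiently large $d$ and all $d\le T\le d^\nu$. There is a randomized adversary against which every optimizer with at most $d^{2-\theta}$ bits suffers*

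$$\operatorname{Reg}(u)\ge c\sqrt T$$

*with probability at least $0.99$, where $\|u\|\le1$ and $u$ minimizes every loss. On the same event, full-matrix AdaGrad with $\eta=(dT)^{-1/4}$, run on the same losses, has regret at most $3(dT)^{1/4}$.*

For $m\times n$ parameters with $m$ and $n$ polynomially related, this covers Shampoo and KrADagrad at any polylogarithmic word length. It also covers every combination of them with momentum, diagonal scaling and sketches of rank $d^{1-\theta}$.

Each $a_t$ separates $w_t$ from the open ball of radius $\gamma$ around $u$, and here $T=\Theta(\gamma^{-2})$. So the same construction gives the $\Omega(\gamma^{-2})$ query bound mentioned in Section 2.5, for a separation oracle whose answers may depend on earlier queries.

Letting the number of levels grow gives a finer memory threshold.

**Theorem 3.6.** *There is an absolute constant $c>0$ with the following property. For all sufficiently large $d$ and all $1\le\alpha\le2^{d^{1/9}}$, there are $T,\lambda,\tau$ for which every $\alpha$-competitive optimizer uses at least*

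$$\frac{c\,d^2}{\log_2^8(2\alpha)}$$

*bits. For constant $\alpha$, one can take $T=O(d)$.*

### 3.4 Competing with every Kronecker dominator

We return to matrix parameters, with $d=mn$. Algorithm 2 keeps the KrADagrad$^\star$ statistics, with a constant normalizer. It applies them additively to the gradient sum and takes no roots.

**Algorithm 2: preconditioning by matrix products alone**

Initialize $L_0=I_m$, $R_0=I_n$ and $S_0=0$. For $t=1,\dots,T$:

1. Play $W_t=-\eta\big(\tfrac1mL_{t-1}S_{t-1}+\tfrac1nS_{t-1}R_{t-1}\big)$.
2. Receive $G_t$ and set $S_t=S_{t-1}+G_t$.
3. Set $L_t=L_{t-1}-\tfrac12L_{t-1}G_tG_t^\top L_{t-1}$.
4. Set $R_t=R_{t-1}-\tfrac12R_{t-1}G_t^\top G_tR_{t-1}$.

**Theorem 3.7.** *For every $u$ and every Kronecker dominator $Q\succeq I+F_T$, Algorithm 2 satisfies*

$$\operatorname{Reg}(u)\le\frac{\sqrt{d\operatorname{tr}Q}\;\,u^\top Q^{1/2}u}{4\eta}+2\eta\ln(1+T). \tag{4}$$

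After tuning $\eta$, this is the AdaGrad bound for $Q$, up to a factor $O(\sqrt{\log(1+T)})$ and the replacement of $\operatorname{tr}Q^{1/2}$ by $\sqrt{d\operatorname{tr}Q}$. The replacement costs at most $d^{1/4}$. It costs only a constant when a constant fraction of the eigenvalues of $Q$ are comparable to the largest.

The freedom to choose $Q$ can change the rate. Fix $m=n\ge2$ and let $I+F_T=B\otimes B$, where $B=\operatorname{diag}(\Lambda,\dots,\Lambda,1)$ and $T\asymp\Lambda^2$. For $u=e_n\otimes e_n$, (4) gives $O(T^{1/4}\sqrt{\log T})$. Shampoo's dominator is of order $\Lambda\,B^{1/2}\otimes B^{1/2}$, and the AdaGrad bound for that matrix is of order $T^{3/8}$.

If (4) also held for the unstructured dominator $Q=I+F_T$, it would give regret $O((dT)^{1/4}\sqrt{\log T})$ on the problems of Theorem 3.5. Hence the same inequality is attainable for all Kronecker dominators with $O(m^2+n^2)$ numbers, but requires $d^{2-o(1)}$ bits for all dominators.

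## 4 Implementation

Our lower bounds count bits, while the upper bounds so far use real numbers. Rounding the gradients closes this gap.

**Proposition 4.1.** *There is a 4-competitive optimizer with $O(d^2\log(2dT))$ bits. Regret $\sqrt T+1$ for $\|u\|\le1$ is attainable with $O(d\log(2dT))$ bits. Inequality (4) is attainable up to a constant factor with $O((m^2+n^2)\log(2dT))$ bits.*

Algorithm 2 uses $O(m^3+n^3)$ arithmetic operations per round. Table 1 summarizes the memory costs.

**Table 1:** State and regret on the problems of Theorem 3.5.

| Optimizer | State (bits) | Regret |
|---|---|---|
| Gradient descent | $O(d\log d)$ | $O(\sqrt T)$ |
| Any optimizer | $\le d^{2-\theta}$ | $\Omega(\sqrt T)$ |
| Full-matrix AdaGrad | $O(d^2\log d)$ | $O((dT)^{1/4})$ |

## 5 Conclusion

The regret guarantee of full-matrix AdaGrad needs quadratic memory, up to logarithmic factors. On our problems, any polynomial saving in memory returns the regret to that of gradient descent. Competing with Kronecker dominators is a weaker goal, and it can be met with Kronecker-size state and matrix products alone.

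The lower bounds are worst-case and their constants are large, so they do not predict performance on a given training problem. They leave open the case of independent, identically distributed losses, and that of randomized optimizers facing an oblivious adversary. We also do not know whether $\sqrt{d\operatorname{tr}Q}$ in (4) can be replaced by $\operatorname{tr}Q^{1/2}$ at the same memory cost.

## A Deferred proofs

### A.1 Proof of Lemma 2.1

Since $P_t\preceq P_{t-1}$,

$$\tfrac12s_t^\top P_ts_t\le\tfrac12s_{t-1}^\top P_{t-1}s_{t-1}-\langle g_t,w_t\rangle+\tfrac12g_t^\top P_{t-1}g_t .$$

Sum over $t$ and use $-\langle s_T,u\rangle\le\frac12s_T^\top P_Ts_T+\frac12u^\top P_T^{-1}u$. This gives the first claim.

For AdaGrad, $\|g_t\|\le1$ implies $H_{t-1}^2\preceq H_t^2\preceq2H_{t-1}^2$. By (P1), $H_t^{-1}\preceq H_{t-1}^{-1}\preceq\sqrt2H_t^{-1}$. By (P2), $g_t^\top H_t^{-1}g_t\le2(\operatorname{tr}H_t-\operatorname{tr}H_{t-1})$. Summing gives (1). ∎

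### A.2 Proof of Lemma 3.1

Write $\varepsilon=\varepsilon_{j+1}$. A point $x$ that causes a release at level $j+1$ did not trigger step (b) at level $j$. By (3),

$$\|A_jx\|^2\le24b\,(36\varepsilon_j)^2=\frac{31104}{10^6\,\ell}\,\varepsilon^2\le\frac{\varepsilon^2}{32\ell}=\frac h{2D}\,\varepsilon^2 .$$

The same bound holds for half the difference of two such points. Summing over the $k$ columns gives the bound on $\|A_jZ\|_F$.

For triangularity, first let $j+1\le\ell$. Let $y_1,\dots,y_k$ be the released elements and $c_i=A_{j+1}^\top y_i$, so that $\|c_i\|\le2$. Just before the $i$-th release, $\Pi=\Pi_{j+1}$ projects onto the span of $c_1,\dots,c_{i-1}$. Step (a) was not triggered, so $\|\Pi z_i\|\le\varepsilon$. Hence

$$\langle(I-\Pi)c_i,z_i\rangle=\langle c_i,z_i\rangle-\langle c_i,\Pi z_i\rangle\ge18\varepsilon-2\varepsilon=16\varepsilon .$$

Let $q_i$ be the unit vector along $(I-\Pi)c_i$. These are the Gram–Schmidt vectors of $c_1,\dots,c_k$. They satisfy $\langle q_i,z_i\rangle\ge8\varepsilon$ and $\sum_{i'<i}\langle q_{i'},z_i\rangle^2=\|\Pi z_i\|^2\le\varepsilon^2$.

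Now let $j=\ell$, and let $q_i$ be the coordinate vector selected at the $i$-th release. On that coordinate, $x^{(i)}$ differs from $\xi$ by at least $17\varepsilon$. The point $x^{(k+1)}$ differs from $\xi$ there by at most $\varepsilon$, because it did not trigger (c). So $|\langle q_i,z_i\rangle|\ge8\varepsilon$.

On the coordinates selected before the $i$-th release, both $x^{(i)}$ and $x^{(k+1)}$ are within Euclidean distance $\varepsilon$ of $\xi$. The restriction of $z_i$ to these coordinates therefore has norm at most $\varepsilon$. ∎

### A.3 Proof of Lemma 3.2

Rescale so that $\varepsilon=1$. Let $X$ be the $k\times k$ matrix with entries $X_{i'i}=\langle q_{i'},z_i\rangle$, so that $Z^\top Z\succeq X^\top X$. Let $E$ be its strictly upper triangular part. Then $\|E\|_F^2\le k$, and $X-E$ is lower triangular with $|\det(X-E)|\ge8^k$.

By (P3) and Cauchy–Schwarz, the singular values satisfy $\sum_i|\sigma_i(X)-\sigma_i(X-E)|\le k$. The function $s\mapsto\ln(1+s^2)$ is 1-Lipschitz, so

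$$\ln\det(I+Z^\top Z)\ge\sum_i\ln\big(1+\sigma_i(X-E)^2\big)-k\ge2k\ln8-k\ge3k .$$

The rows of $\Gamma Z$ are independent with law $\mathcal N(0,Z^\top Z)$. Therefore

$$\mathbb E\,e^{-\|\Gamma Z\|_F^2/2}=\det(I+Z^\top Z)^{-p/2}\le e^{-3pk/2}.$$

By Markov's inequality, the probability in question is at most $e^{pk/2}e^{-3pk/2}=e^{-pk}$. ∎

### A.4 Proof of Lemma 3.3

Fix $j\le\ell$. Condition on the seed $\omega$, on $\xi$, and on all $A_i$ with $i\ne j$. These are independent of $A_j$. We do not condition on $\mathcal E$.

**Records.** A *record* consists of:

- a starting round $t_0\le T$ and an optimizer state in $\{0,1\}^M$;
- a value of the pointer $r$ and the contents of the $\ell$ lists, each with fewer than $k$ elements;
- a *schedule* of fewer than $bk$ pairs $(t,y)\in\{1,\dots,T\}\times\mathcal Y$, with distinct rounds $t$.

Let $Y$ be the set of dictionary elements that appear in the record's level-$j$ list or in its schedule. Then $|Y|\le k+bk\le h/2$.

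**Replay.** Given a record, run the optimizer and Algorithm 1 from round $t_0$, starting in the recorded states and feeding the optimizer $g_t=a_t$. Make one change: step (b) at level $j$ consults the schedule instead of $A_j$. It releases $y$ if $(t,y)$ is scheduled, and otherwise lets $x$ pass.

This replay uses $A_j$ only through the vectors $A_j^\top y$ with $y\in Y$. For steps (a) and (b) this is clear. The offset $\langle v,x^*\rangle$ needs no further information: it is zero in (a) and (b), and it depends only on $v$ and $\xi$ in (c) and (d).

Run the replay until it has made $k$ releases at level $j+1$, or $k+1$ releases if $j=\ell$. Form the matrix $Z$ from these releases as in Section 3.2. If round $T$ passes or the adversary stops before this, discard the record.

**One record.** Fix a record. Choose $U\in\mathbb R^{h\times h/2}$, depending only on the record, with orthonormal columns orthogonal to $Y$. The matrix $\Gamma=\sqrt D\,U^\top A_j$ is standard Gaussian. It is independent of $(A_j^\top y)_{y\in Y}$, and hence of the replay.

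Call the record *bad* if it is not discarded, $Z$ is $\varepsilon_{j+1}$-triangular, and $\|\Gamma Z\|_F^2\le\frac h2k\varepsilon_{j+1}^2$. By Lemma 3.2, the record is bad with probability at most $e^{-hk/2}=e^{-12bk^2}$.

**All records.** Since $DT\le e^k$, both $\ell T(8k+1)$ and $T|\mathcal Y|+1$ are at most $e^{3k}$. Using $\ell\le b$ and $M\le bk^2$, the number of pairs of a level and a record is at most

$$2^M\cdot\ell T(8k+1)\cdot(|\mathcal Y|+1)^{\ell k}\cdot(T|\mathcal Y|+1)^{bk}\le2^Me^{3k(1+\ell k+bk)}\le e^{10bk^2}.$$

So with probability at least $1-e^{-2bk^2}$, no record at any level is bad.

**The actual run.** On $\mathcal E$, until the adversary stops, we have

$$\langle a_t,w_t\rangle\ge0. \tag{5}$$

If $w_t^0\le0$, this inner product is $-\varepsilon_1w_t^0/3\ge0$. Otherwise it equals $\frac13w_t^0(\langle v,x-x^*\rangle-\varepsilon_1)$. In steps (a), (b), (c) and (d), the quantity $\langle v,x-x^*\rangle$ is at least $1$, $9$, $1$ and $17$ times the tolerance of the level concerned, respectively. Every tolerance is at least $\varepsilon_1$, which proves (5). In particular, the subgradient of $f_t$ at $w_t$ is $a_t$.

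Suppose that $\mathcal E$ holds and that some batch at level $j+1$, completed by round $T$, spans fewer than $bk$ releases at level $j$. Form a record from the true states at the start of the batch's first round and the true level-$j$ releases during the batch. By induction on the round, its replay coincides with the actual run. Since $\|\Gamma Z\|_F^2\le D\|A_jZ\|_F^2$, Lemma 3.1 shows that this record is bad. ∎

### A.5 Proof of Proposition 3.4

The hypotheses imply $k\ge6$ and $D\ge384k$. We exclude three events.

First, $A$ has $D/16$ rows and $A''$ has at least $47D/48$ columns. By (P4) with $s=\sqrt D/5$, the event $\mathcal E$ fails with probability at most $2e^{-D/50}$.

Second, consider running out of indices in step (d). The vectors $a_t$ depend on $\xi$ only through the entries already inspected. So, given the past, each newly inspected entry satisfies $\xi_ix_i\le0$ with probability at least $1/2$. Running out requires at most $k$ successes in $8k$ such trials. By the Azuma–Hoeffding inequality, this has probability at most $e^{-2(3k)^2/(8k)}\le e^{-2k}$.

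Third, exclude the exceptional event of Lemma 3.3. The three probabilities sum to less than $0.01$.

Outside these events, suppose that the adversary stops by round $T$. Then the batch at level $\ell+1$ is complete, so level $\ell$ has at least $bk$ releases and at least $b$ complete batches. Distinct batches at one level occupy disjoint intervals of time. By Lemma 3.3 and downward induction, level $j$ has at least $b^{\ell+1-j}$ complete batches. Level 1 alone then uses $kb^\ell\ge T$ rounds, and level $\ell+1$ uses further rounds. This is a contradiction.

Thus (5) holds for all $t\le T$. We always have $\|v\|\le1$ and $|\langle v,x^*\rangle|\le\|\xi\|\le1$, so $\|a_t\|^2\le5/9$. Finally, $\langle a_t,u\rangle=-\varepsilon_1/15=-\gamma$. Hence $f_t(u)=0$ and $f_t(w_t)\ge\gamma$. ∎

### A.6 Proofs of Theorems 3.5 and 3.6

Work on the event of Proposition 3.4, with $T\ge d$. Every subgradient of $f_t$ is a multiple of $a_t$ by a scalar in $[-1,1]$. By (2), $\gamma^2T\le1$. So for any optimizer run on these losses,

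$$u^\top H_Tu\le\|u\|\sqrt{u^\top(I+F_T)u}\le\sqrt2,\qquad\operatorname{tr}H_T\le\sqrt{d(d+T)}\le\sqrt{2dT}.$$

Set $\lambda=\sqrt2$ and $\tau=\sqrt{2dT}$. Then AdaGrad with $\eta=\sqrt{\lambda/\tau}=(dT)^{-1/4}$ has regret at most $2\sqrt{\lambda\tau}\le3(dT)^{1/4}$.

**Theorem 3.5.** Take

$$\ell=\lceil4\nu/\theta\rceil,\qquad k=\lceil d^{1-\theta/2}\rceil,\qquad b=\ell\,\big\lceil(T/k)^{1/\ell}\big\rceil .$$

Then $T\le kb^\ell\le(2\ell)^\ell T$ and $b\le2\ell d^{\theta/4}$. Also $M\le k^2$ and $D=O(d^{1-\theta/4})$. For large $d$ we have $D<d$ and $k\ge\ln(DT)$, so Proposition 3.4 applies. By (2),

$$\operatorname{Reg}(u)\ge\gamma T\ge\frac{\sqrt T}{750\,(2\cdot10^6\ell^2)^{\ell/2}} .$$

The denominator depends only on $\theta$ and $\nu$. ∎

**Theorem 3.6.** Take

$$\ell=\max\{2,\lceil\log_2\alpha\rceil\},\qquad b=(10^7\ell)^6,\qquad k=\Big\lfloor\frac{d-1}{384\ell b}\Big\rfloor,\qquad T=kb^\ell .$$

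Then $D<d$, $k=\Omega(d^{2/9})$ and $\ln(DT)=O(d^{1/9}\log d)$. So for large $d$, Proposition 3.4 applies whenever $M\le bk^2$.

We have $d\le768\ell bk$. Since $\ell\ge2$, it follows that

$$\frac Td\ge\frac{b^{\ell-1}}{768\ell}\ge\frac{(10^7\ell)^{3\ell}}{768\ell}\ge1 .$$

Using (2) and $(\lambda\tau)^2=4dT$,

$$\frac{(\gamma T)^4}{(\lambda\tau)^2}=\frac{T/d}{4\cdot750^4\,(10^6\ell)^{2\ell}}\ge\frac{100^\ell\,(10^7\ell)^\ell}{10^{15}\,\ell}>16^\ell\ge\alpha^4 .$$

An optimizer with $M\le bk^2$ thus has regret above $\alpha\sqrt{\lambda\tau}$ with probability at least $0.99$. Every $\alpha$-competitive optimizer must therefore have

$$M>bk^2\ge\frac{d^2}{768^2\,\ell^2\,b}=\Omega(d^2/\ell^8).$$

Finally $\ell\le2\log_2(2\alpha)$, and $T\le db^\ell=O(d)$ for constant $\alpha$. ∎

### A.7 Proof of Theorem 3.7

We first show that

$$0\prec L_t\preceq L_{t-1},\qquad L_T^{-1}\preceq I+\sum_tG_tG_t^\top,\qquad\sum_t\operatorname{tr}(G_t^\top L_{t-1}G_t)\le2m\ln(1+T). \tag{6}$$

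Let $X_t=\frac12L_{t-1}^{1/2}G_tG_t^\top L_{t-1}^{1/2}$. By induction $L_{t-1}\preceq I$, so $0\preceq X_t\preceq I/2$. The identity $L_t=L_{t-1}^{1/2}(I-X_t)L_{t-1}^{1/2}$ gives the first claim.

Since $(I-X_t)^{-1}\preceq I+2X_t$, we have $L_t^{-1}\preceq L_{t-1}^{-1}+G_tG_t^\top$. This gives the second claim. The third follows from

$$\operatorname{tr}(G_t^\top L_{t-1}G_t)=2\operatorname{tr}X_t\le-2\ln\det(I-X_t)=2\ln\frac{\det L_{t-1}}{\det L_t}$$

and $L_T^{-1}\preceq(1+T)I$. The same statements hold for $R_t$, with $G_t$ transposed and $n$ in place of $m$.

Algorithm 2 has the form of Lemma 2.1, with

$$P_t=\eta\big(\tfrac1mI\otimes L_t+\tfrac1nR_t\otimes I\big).$$

By (6), $\frac12\sum_tg_t^\top P_{t-1}g_t\le2\eta\ln(1+T)$.

Now let $Q=C\otimes B\succeq I+F_T$. Summing the $n$ diagonal blocks of this inequality gives

$$(\operatorname{tr}C)\,B\succeq nI+\sum_tG_tG_t^\top\succeq L_T^{-1}.$$

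Symmetrically, $(\operatorname{tr}B)\,C\succeq R_T^{-1}$. Therefore $R_T^{-1}\otimes L_T^{-1}\preceq(\operatorname{tr}Q)\,Q$.

The two terms of $P_T$ commute, so the arithmetic–geometric mean inequality gives $P_T\succeq\frac{2\eta}{\sqrt d}(R_T\otimes L_T)^{1/2}$. By (P1),

$$P_T^{-1}\preceq\frac{\sqrt d}{2\eta}\big(R_T^{-1}\otimes L_T^{-1}\big)^{1/2}\preceq\frac{\sqrt{d\operatorname{tr}Q}}{2\eta}\,Q^{1/2}.$$

Lemma 2.1 now gives (4). ∎

### A.8 Proof of Proposition 4.1

Round each coordinate of $g_t$ toward zero to a multiple of $1/(2dT^2)$, and run each method on the rounded gradients $\hat g_t$. Then $\|\hat g_t\|\le1$ and $\|\hat g_t-g_t\|\le1/(2T^2)$. Sums of rounded coordinates, and sums of their pairwise products, can be stored exactly with $O(\log(2dT))$ bits each.

The rounded statistic satisfies $\|\hat F_T-F_T\|_2\le1$, so $I+\hat F_T\preceq2(I+F_T)$. Rounding adds at most $(\max_t\|w_t\|+\|u\|)/(2T)$ to the regret.

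For AdaGrad, take $\eta=\sqrt{\lambda/\tau}$. The bound (1) for the rounded gradients is at most $2\sqrt2\sqrt{\lambda\tau}$. We have $\|w_t\|\le\eta T$, and the hypotheses of Definition 2.2 imply $\|u\|^2\le\lambda$ and $\tau\ge1$. So the added term is at most $\sqrt{\lambda\tau}$, and the total is at most $4\sqrt{\lambda\tau}$.

For gradient descent, $\|w_t\|\le\sqrt T$, so the added term is at most 1.

For (4), store $\sum\hat G_t$, $\sum\hat G_t\hat G_t^\top$ and $\sum\hat G_t^\top\hat G_t$. In each round, recompute $L_t=(I+\sum_{i\le t}\hat G_i\hat G_i^\top)^{-1}$, and likewise $R_t$. These exact inverses also satisfy (6), because $x\le2\ln(1+x)$ on $[0,1]$. The proof of Theorem 3.7 then applies with the dominator $2Q$. Since $\|w_t\|\le2\eta T$, the added term is at most $\eta+\|u\|/2\le\frac54\eta+\|u\|^2/(4\eta)$. As $Q\succeq I$, this is at most a constant times the right side of (4). ∎

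## B Standard properties

Properties (P1)–(P3) can be found in Bhatia (1997), and (P4) in Davidson and Szarek (2001).

**(P1)** If $0\prec X\preceq Y$, then $X^{1/2}\preceq Y^{1/2}$ and $Y^{-1}\preceq X^{-1}$.

**(P2)** The map $X\mapsto\operatorname{tr}X^{1/2}$ is concave on positive definite matrices, with gradient $\frac12X^{-1/2}$.

**(P3)** (Mirsky's inequality.) With singular values in decreasing order, $\sum_i(\sigma_i(X)-\sigma_i(Y))^2\le\|X-Y\|_F^2$.

**(P4)** For $p\le p'$, all $p$ singular values of a $p\times p'$ standard Gaussian matrix lie within $\sqrt p+s$ of $\sqrt{p'}$, with probability at least $1-2e^{-s^2/2}$.

**(P5)** There is a set of at most $3^k$ unit vectors in $\mathbb R^k$ such that every $z$ has $\langle y,z\rangle\ge\|z\|/2$ for some $y$ in the set. Any maximal set of unit vectors with pairwise distances greater than 1 has this property, and comparing volumes bounds its size.
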